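# Active Seriation Without Separation: The Sample Complexity of Every Robinson Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In active seriation, a learner orders $n$ items from noisy queries to a permuted Robinson matrix. Guarantees for recovering the whole ordering have so far required a uniform gap between neighboring entries. We remove this requirement. For every Robinson matrix with an identifiable ordering, we prove that the optimal number of queries at confidence $1-\delta$ is $\sigma^2H\ln(1/\delta)$ as $\delta\to0$, up to absolute constants. Here $\sigma$ is the noise level and $H$ is an explicit sum of $n-1$ inverse squared gaps. The lower bound holds for each individual matrix, and one polynomial-time algorithm attains it, with an explicit additive term. For arbitrary Robinson matrices and a budget of $T$ queries, we also give a polynomial-time ordering whose mean squared distance to Robinson form is $\tilde O(\sigma^2n/T)$, provided the entries are $O(\sigma)$ or $T\ge n^2(1+\ln n)$. This rate is minimax optimal up to logarithms. On the class of all Robinson matrices, uniform sampling cannot beat $\sigma^2n^{3/2}/T$.

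## 1 Introduction

Seriation asks for a linear order of $n$ items in which similar items are close. The standard model, going back to Robinson [1951], assumes that similarities decrease away from the diagonal once the items are correctly ordered.

Cheshire and Issartel [2026] introduced the active version, in which the learner chooses which similarities to measure. When neighboring entries of the ordered matrix differ by at least $\Delta\le\sigma$, they show that the minimax cost of recovery is of order $\sigma^2n\ln n/\Delta^2$. Without this separation, their method orders a well-separated subset and discards the other items. They leave two questions open: how to use global structure beyond uniform separation, and how to treat the fixed-confidence setting.

Uniform separation is restrictive. It rules out ties, and hence binary and banded matrices. For entries in $[0,1]$ it forces $\Delta\lesssim1/n$, so the guaranteed budget is at least of order $\sigma^2n^3$. It also charges every item for the smallest gap in the matrix. This paper determines which features of a Robinson matrix govern the cost of ordering it.

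**Problem setup.** The learner queries entries of a permuted Robinson matrix under $\sigma$-sub-Gaussian noise. Ties are allowed. If the ordering is unique up to reversal, the goal is to recover it with probability $1-\delta$. In general, the goal is an order that makes the matrix nearly Robinson.

**Contribution.** Exact recovery is governed by how well an *interval* of items can be oriented from outside. The gap of an interval is the largest difference between the similarities of an outside item to its two ends. Let $\Delta_i$ be the smallest gap of a proper interval that ends at position $i$ or starts at position $i+1$. Our main result is that, for every identifiable matrix, the optimal expected number of queries as $\delta\to0$ is
$$\asymp\ \sigma^2\Big(\sum_{i=1}^{n-1}\Delta_i^{-2}\Big)\ln(1/\delta),$$
with constants that depend neither on $n$ nor on the matrix. The proof rests on two structural results.

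- A unique Robinson ordering has a certificate made of $O(n)$ entries, whose inverse squared margins sum to $O(\sum_i\Delta_i^{-2})$.
- Every identifiable matrix has a family of nearby matrices with other orderings, across all scales, such that each entry helps to refute only a bounded effective number of them.

Our second result needs no identifiability. It gives the minimax rate of active seriation in Frobenius norm, up to logarithms and in polynomial time, and an unconditional polynomial separation from batch seriation.

### 1.1 Related work

**Classical seriation.** The noiseless problem is solvable in polynomial time [Atkins et al., 1998]. Its solutions are described by PQ-trees and modules [Carmona et al., 2023], and our gaps measure how far an interval is from being a module. Laurent et al. [2017] use chains of "not between" relations to certify that no Robinson ordering exists. We use such relations to certify uniqueness from few entries. Chepoi and Seston [2009] approximate the best Robinson fit in maximum norm. Batch statistical guarantees under regularity assumptions include Cai and Ma [2022], Issartel et al. [2024] and Janssen et al. [2026].

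**Statistical-computational gaps.** Berenfeld et al. [2024] and Even et al. [2025] give low-degree evidence that efficient batch methods miss the minimax Frobenius rate by a polynomial factor. We show that choosing the queries removes this barrier. Thuot et al. [2024] found a similar effect in clustering.

**Bandit models.** General theory expresses fixed-confidence complexity as a max-min problem over all alternative instances [Garivier and Kaufmann, 2016]. Here the alternatives range over $n!$ cones. Our results evaluate this problem up to constants and attain its value efficiently. We borrow the explore-then-verify design from Karnin [2016] and the interleaving of independent trials from Chen and Li [2015].

**Active ranking.** Saad et al. [2023] rank experts whose rows are ordered coordinatewise, and Graf et al. [2025] cluster items by finding an informative feature. Both balance the number of columns examined against the precision per column, and our sampling scheme follows this idea. In ranking, two rows can be compared on their own. In seriation they cannot, and a block can be reversible even when all rows are far apart.

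## 2 Active Seriation: Problem Setup

Throughout, $n\ge3$, $\sigma>0$ and $h=1+\ln n$. The letters $c,C$ denote positive absolute constants, and $[a,b]$ denotes an interval of integers.

### 2.1 Similarity matrix and ordering

Diagonal entries are never queried, and we set them to $+\infty$. A symmetric matrix $R$ is *Robinson* if $R_{ad}\le R_{bc}$ whenever $a\le b\le c\le d$. A matrix $M$ is *pre-R* if $M_{ij}=R_{\pi_i\pi_j}$ for a Robinson matrix $R$ and a permutation $\pi$, called an *ordering* of $M$. The matrix is *identifiable* if its only orderings are $\pi$ and its reverse.

### 2.2 Active observation model

A query $\{i,j\}$ returns $M_{ij}$ plus fresh, centered, $\sigma$-sub-Gaussian noise. The value of $\sigma$ is known. An algorithm is *$\delta$-correct* if, on every identifiable matrix, it stops almost surely and returns an ordering with probability at least $1-\delta$. We write $\tau$ for its number of queries.

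### 2.3 Interval gaps

Label the items by their latent positions, so that $M=R$. An interval $I=[a,b]$ is *proper* if $a<b$ and $I\ne[1,n]$. For $k\notin I$, let
$$g(I,k)=|R_{ka}-R_{kb}|=\max_{j\in I}R_{kj}-\min_{j\in I}R_{kj}.$$
Let $g_1(I)\ge g_2(I)\ge\dots$ be these $n-|I|$ numbers in decreasing order.

We call the pair $\{i,i+1\}$ *link $i$*. Let $\mathcal I_i$ be the set of proper intervals of the form $[a,i]$ or $[i+1,b]$. Define
$$\Delta_i=\min_{I\in\mathcal I_i}g_1(I),\qquad H=H(M)=\sum_{i=1}^{n-1}\frac1{\Delta_i^2}.$$

**Remark 2.1.** The matrix $M$ is identifiable if and only if $H<\infty$. An interval with $g_1(I)=0$ can be reversed (Lemma B.2). The converse follows from Proposition A.2 with $\theta_i=\Delta_i$.

## 3 Seriation procedure

For distinct items, the *exclusion* $(y;x,z)$ is the statement that $y$ is not between $x$ and $z$. Its *margin* in column $k\ne y$ is
$$m_k(y;x,z)=\min(M_{kx},M_{kz})-M_{ky}.$$
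The columns of a Robinson matrix are unimodal. Hence an exclusion with a positive margin holds in every ordering.

Our algorithm, *Active Seriation by Linking and Certification* (ASLC), runs independent trials. A trial with confidence parameter $\delta'$ draws a uniform random permutation $\rho$ of the items and sets
$$\ell=\ln(1/\delta')+h^2,\qquad u_r=4\ln(4nr),\qquad \theta^{(r)}=\sigma\sqrt{\ell/2^r}.$$
It uses the subroutine (i) and runs the stages (ii)–(iv).

**(i) Scan.** Given a set $A$ of items, $\mathrm{Scan}(A,N,u)$ estimates $M_{ki}$ for every $i\in A$ and $k\neq i$. The estimate $\hat M_{ki}$ averages $N_k=\lfloor N/(h\rho_k)\rfloor$ queries, so the scan costs at most $N|A|$. Put $\hat M_{kk}=\infty$ and $\lambda_k=\sigma\sqrt{2u/N_k}$. Columns with $N_k=0$ have $\lambda_k=\infty$ and are ignored. An exclusion among items of $A$ is *detected* if its empirical margin in some column $k$ exceeds $2\lambda_k$.

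**(ii) Linking.** This stage grows a graph of *accepted* edges, initially empty. In round $r=1,2,\dots$, let $A$ be the set of items of degree at most one, and run $\mathrm{Scan}(A,2^r,u_r)$. For all $v,w\in A$ in different components, form a graph $\Gamma_{vw}$ on $A\setminus\{v,w\}$ by joining $x$ and $z$ if

- they are in the same component of the accepted graph, or
- both $(v;x,z)$ and $(w;x,z)$ are detected.

At the end of the round, accept $\{v,w\}$ if every component of $\Gamma_{vw}$ contains some $y$ for which $(y;v,w)$ is detected. Abandon the trial if the accepted graph is no longer a disjoint union of paths. Once it is a single path, relabel the items $1,\dots,n$ along it. This is the *candidate* order.

**(iii) Witness search.** All links of the candidate start as *pending*. In round $r=1,2,\dots$, run $\mathrm{Scan}(A,2^r,u_r)$, where $A$ consists of $1$, $n$ and the endpoints of the pending links. Each proper interval $I=[a,b]$ without a witness receives as *witness* $k(I)$ any $k\notin I$ with
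$$|\hat M_{ka}-\hat M_{kb}|\ge2\lambda_k+\theta^{(r)},$$
if there is one. Once all intervals of $\mathcal I_i$ have witnesses, link $i$ stops pending and we set $\theta_i=\theta^{(r)}$. An interval without a witness therefore always has both ends in $A$. If the candidate and the estimates are correct, then
$$g(I,k(I))\ge\theta_i\quad\text{for all } i \text{ and all } I\in\mathcal I_i.\tag{1}$$

**(iv) Certification.** For each link $i$, run a binary search along row $i$ for the place where $R_{i,i+1}-R_{ip}$ crosses $\theta_i/2$. Estimate each entry used from $\lceil C\sigma^2h/\theta_i^2\rceil$ queries. If all estimates are within $\theta_i/8$, the result $p_i\in[i+1,n]$ satisfies
$$R_{i,i+1}-R_{i,p_i}\le\tfrac34\theta_i,\qquad R_{i,i+1}-R_{i,p_i+1}\ge\tfrac14\theta_i\ \ \text{if }p_i<n.\tag{2}$$
Find $p_i'\in[1,i]$ in the mirror-image way, along row $i+1$ to the left.

From these data, Appendix A.3 builds a list of at most $14n$ exclusions. Each comes with a column and a nominal margin $\nu$. For each exclusion, query its at most three entries $\lceil C\sigma^2\ell/\nu^2\rceil$ times afresh. Return the candidate if every empirical margin is at least $\nu/2$. Otherwise abandon the trial.

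**Combining trials.** Trial $j=1,2,\dots$ has $\delta'=2^{-j}\delta$ and may make one query at each time that is an odd multiple of $2^{j-1}$. ASLC outputs the first candidate returned. Its running time is polynomial in $n$ and $\tau$.

## 4 Performance analysis

### 4.1 Upper bound for ASLC

Let $L=\ln^3\big(n+\ln(1+\sigma^2H)\big)$ and
$$B(\delta)=\sum_{i=1}^{n-1}\ \max_{I\in\mathcal I_i}\ \min_{1\le s\le n-|I|}\left\{\frac{\sigma^2\ln(1/\delta)}{g_s(I)^2}+L\,\frac ns\Big(1+\frac{\sigma^2}{g_s(I)^2}\Big)\right\}.$$
The second term is the cost of finding one of the $s$ most informative columns for $I$. The first is the cost of using it.

**Theorem 4.1 (Upper bound).** *For every $\delta\in(0,1)$, ASLC is $\delta$-correct, and on every identifiable matrix*
$$\mathbb E[\tau]\le C\,B(\delta)\le C\sigma^2H\ln(1/\delta)+CLn(n+\sigma^2H).$$

The second inequality is the choice $s=1$. Larger values of $s$ give a much smaller additive term when many columns are informative. The proof is in Appendix A.

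### 4.2 Optimality for every matrix

All lower bounds in this paper use Gaussian noise of variance $\sigma^2$.

**Theorem 4.2 (Lower bound).** *For every identifiable matrix $M$, every $\delta\le1/4$ and every $\delta$-correct algorithm,*
$$\mathbb E_M[\tau]\ge c\,\sigma^2H(M)\ln(1/\delta).$$

The proof is in Appendix B. The bound applies even to a $\delta$-correct algorithm designed for the particular matrix $M$.

**Corollary 4.3 (Sample complexity).** *Let $T^\star(M,\delta)$ be the infimum of $\mathbb E_M[\tau]$ over $\delta$-correct algorithms, under Gaussian noise. For every identifiable $M$,*
$$c\,\sigma^2H\le\liminf_{\delta\to0}\frac{T^\star(M,\delta)}{\ln(1/\delta)}\le\limsup_{\delta\to0}\frac{T^\star(M,\delta)}{\ln(1/\delta)}\le C\sigma^2H.$$
*ASLC attains the upper bound for all $M$ simultaneously.*

Three examples illustrate the formula.

- **Uniform separation.** Here $g(I,k)\ge(|I|-1)\Delta$. Taking $s=n-|I|$ gives $\mathbb E[\tau]\lesssim\sigma^2n\Delta^{-2}(\ln(1/\delta)+L)+Ln\ln n$. This is the rate of Cheshire and Issartel [2026], up to logarithms in the additive term.
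- **Points on a line.** If $R_{ij}=-|x_i-x_j|$ with $x_1<\dots<x_n$, then $H\asymp\sum_i(x_{i+1}-x_i)^{-2}$. One close pair is paid for once, instead of $n$ times.
- **Bands.** If $R_{ij}=\mathbf 1\{|i-j|\le d\}$ with $1\le d\le n/2-1$, the minimal entrywise gap is zero, but $H=n-1$.

At moderate confidence, a search term cannot be avoided.

**Proposition 4.4 (Cost of search).** *Let $1\le s\le n/3$ be an integer and let $0<\beta\le\sigma$. There is a family of identifiable matrices with $H\le n/\beta^2$ and $B(1/8)\le CLh\,\sigma^2n^2/(s\beta^2)$ on which every $1/8$-correct algorithm has $\max_M\mathbb E_M[\tau]\ge c\,\sigma^2n^2/(s\beta^2)$.*

The proof is in Appendix D.

### 4.3 Minimax rates without identifiability

Now let $M$ be any pre-R matrix, and let $W$ be the difference between its largest and smallest off-diagonal entries. As in Berenfeld et al. [2024], we judge an order by its distance to Robinson form:
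$$\mathcal L(\hat\pi)=\frac1{n^2}\ \min_{R'\text{ Robinson}}\ \sum_{i<j}\big(M_{ij}-R'_{\hat\pi_i\hat\pi_j}\big)^2.$$
Given a budget $T$, the procedure *Scan-and-Sort* has three steps.

1. Draw $\rho$ and run $\mathrm{Scan}([1,n],T/n,u)$ with $u=\ln(4n^4/\delta)$.
2. Orient each pair of items so that, for every detected $(y;x,z)$, the arcs $xy$ and $zy$ both enter $y$ or both leave it. These are two-variable parity equations. If they have no solution, return any order.
3. Run Quicksort on this tournament with arbitrary pivots, placing $x$ before the pivot $p$ when $x\to p$.

**Theorem 4.5 (Any Robinson matrix).** *Scan-and-Sort uses at most $T$ queries and $O(n^4+T)$ operations. For every pre-R matrix, with probability at least $1-\delta$,*
$$\mathcal L(\hat\pi)\le C\,\frac nT\,\ln^5(n/\delta)\,\Big(\sigma^2+W^2\,\mathbf 1\{T<hn^2\}\Big).$$

**Theorem 4.6 (Lower bounds).** *Let $n$ exceed an absolute constant.*

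*(a) For every $W_0>0$ and every adaptive algorithm with $T$ queries, there is a pre-R matrix with $W\le W_0$ on which $\mathcal L(\hat\pi)\ge c\min(W_0^2,\sigma^2n/T)$ with probability at least $1/2$.*

*(b) Suppose the $T$ queries are spread equally over all pairs. For every estimator, there is a pre-R matrix on which $\mathcal L(\hat\pi)\ge c\,\sigma^2n^{3/2}/T$ with probability at least $1/7$.*

The proofs are in Appendices C and D. Thus Scan-and-Sort is minimax optimal up to logarithms when $W\lesssim\sigma$, and for unrestricted $W$ when $T\ge hn^2$.

## 5 Discussion

**Gain from active learning.** On the class of all Robinson matrices, with $T\ge hn^2$, choosing the queries lowers the loss by a factor $\sqrt n$ up to logarithms. This holds regardless of computing power. For bounded matrices, constant noise and one observation per pair, the low-degree bounds of Berenfeld et al. [2024] and Even et al. [2025] indicate that efficient methods cannot substantially beat $\mathcal L\approx n^{-1/2}$. Scan-and-Sort reaches $\tilde O(1/n)$ with the same number of observations.

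**Role of adaptivity.** Scan-and-Sort fixes its queries in advance. The worst-case gain therefore comes from unequal sampling alone. ASLC uses adaptivity to give each link a budget suited to its own gap.

**Future directions.** Theorem 4.2 holds for every matrix, whereas Proposition 4.4 justifies the search term only in the worst case. Special structure can make witnesses easier to find. We have not optimized the logarithms in $L$ or in Theorem 4.5, and both algorithms use the value of $\sigma$.

## A Proof of Theorem 4.1 (Upper Bound)

Call a scan *accurate* if every estimate $\hat M_{ki}$ is within $\lambda_k$ of $M_{ki}$. This fails with probability at most $2n^2e^{-u}$. After an accurate scan, every detected exclusion is true, and every undetected exclusion has margin at most $4\lambda_k$ in each column $k$.

For $u\ge1$, a fixed set of $s$ items contains an item $k$ with $\rho_k\le2un/s$, except with probability at most $(1-s/n)^{\lfloor 2un/s\rfloor}\le e^{-u}$. For such an item, $\lfloor x\rfloor\ge x/2$ for $x\ge1$ gives
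$$\lambda_k^2\le\frac{8\sigma^2hu^2n}{sN}\qquad\text{whenever } N\ge2hun/s\ \text{ or }\ N\ge hn.\tag{3}$$

The theorem follows from two deterministic statements.

**Proposition A.1 (Linking).** *Label the items by a true ordering. Suppose the scan of a linking round is accurate and all edges accepted earlier are links. Then all edges accepted in this round are links. Moreover, link $i$ is accepted by the end of the round if every $I\in\mathcal I_i$ has some $k\notin I$ with $g(I,k)>4\lambda_k$.*

**Proposition A.2 (Certificate).** *Given any items $k(I)\notin I$, numbers $\theta_i>0$ and positions $p_i\in[i+1,n]$, $p_i'\in[1,i]$, one can build in polynomial time a list of at most $14n$ exclusions, each with a column and a nominal margin $\nu>0$, such that:*

*(a) the only orders satisfying all of them are $1,\dots,n$ and its reverse;*

*(b) $\sum\nu^{-2}\le224\sum_i\theta_i^{-2}$, where the first sum is over the list;*

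*(c) if $M=R$ is Robinson and (1), (2) and the mirror image of (2) hold, then each exclusion has margin at least $\nu$ in its column.*

### A.1 Proof of Theorem 4.1

**Correctness.** Choose the constant in the final tests so that each estimate has error less than $\nu/4$, except with probability $\delta'/(1000n)$. Suppose the candidate is wrong. By Proposition A.2(a), some listed exclusion is false, so its margin is at most $0$. The list is fixed before the test samples are drawn, so this exclusion passes with probability at most $\delta'$. Summing over trials bounds the error probability by $\delta$.

**A good event.** With probability at least $3/4$, the following all hold in a given trial.

- All scans are accurate. This fails with probability at most $4n^2\sum_r(4nr)^{-4}<0.01$.
- For every true proper interval $I$ and every $s$, some $k\notin I$ has $g(I,k)\ge g_s(I)$ and $\rho_k\le2u_1n/s$. This fails with probability at most $n^3(4n)^{-4}<0.01$.
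- All estimates in stage (iv) have the stated accuracy. For large enough constants, this fails with probability at most $0.2$.

**Cost on the good event.** Fix $I$, let $s$ attain the minimum in $B(\delta')$, and put $X=(n/s)(1+\sigma^2/g_s(I)^2)$. Comparing with $s=1$ gives $X\le n(1+\sigma^2H)$. Suppose that
$$2^r\ge512\,hu_r^2X\quad\text{and}\quad2^r\ge4\sigma^2\ell/g_s(I)^2.\tag{4}$$
By (3), some $k\notin I$ then has $g(I,k)\ge\max(8\lambda_k,2\theta^{(r)})$.

The ratio $2^r/u_r^2$ increases with $r$. Also $hu_r^2\le CL$ for $r$ of order $\ln(n(1+\sigma^2H))$. Hence (4) holds whenever $2^r\ge C\big(\sigma^2\ln(1/\delta')/g_s(I)^2+LX\big)$. Let $r_i$ be the first round in which (4) holds for all $I\in\mathcal I_i$. Then $\sum_i2^{r_i}\le CB(\delta')$.

By Proposition A.1, the candidate is correct and link $i$ is accepted by round $r_i$. In stage (iii), link $i$ stops pending by round $r_i$, because $g(I,k)\ge4\lambda_k+\theta^{(r_i)}$ in that round. In both stages, $|A|$ is at most four times the number of unfinished links. So these stages cost at most $C\sum_i2^{r_i}$.

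We also have $\sigma^2\ell/\theta_i^2\le2^{r_i}$. The binary searches for link $i$ cost at most $Ch(1+\sigma^2h/\theta_i^2)\le C2^{r_i}$. By Proposition A.2(b), the final tests cost at most $C\sum_i2^{r_i}$, and by (c) they all pass.

**Expectation.** We have $B(2^{-j}\delta)\le(1+j)B(\delta)$. On its good event, trial $j$ therefore returns by time $C2^jjB(\delta)$. The trials are independent, so
$$\mathbb E[\tau]\le\sum_{j\ge1}4^{-(j-1)}\,C2^jjB(\delta)\le C'B(\delta).\qquad\square$$

### A.2 Proof of Proposition A.1

**Only links are accepted.** Let $v,w\in A$ be in different components, with $w\ge v+2$. Put $J=A\cap[v+1,w-1]$. Some link inside $[v,w]$ is unaccepted, and its endpoints are in $A$. So $J\ne\emptyset$.

Take $x\in J$ and $z\in A\setminus[v,w]$. One of $v,w$ lies between $x$ and $z$, so the corresponding exclusion is not detected. Since that item has degree at most one, $x$ and $z$ are also in different accepted components. Thus $J$ is a union of components of $\Gamma_{vw}$. No exclusion $(y;v,w)$ with $y\in J$ is detected, so $\{v,w\}$ is rejected.

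**A rejected link bounds an interval with small gaps.** Suppose link $i$ is rejected. Then $\Gamma_{i,i+1}$ has a component $J$ in which no $(y;i,i+1)$ is detected. By symmetry, assume $b=\max J>i+1$. Put $I=[i+1,b]\in\mathcal I_i$. For $k\le i$,
$$g(I,k)=m_k(b;i,i+1)\le4\lambda_k.$$
If $b<n$, link $b$ was not accepted earlier, since otherwise the right end of its accepted path would belong to $J$. So $b+1\in A\setminus J$, and $(y;b,b+1)$ is undetected for some $y\in\{i,i+1\}$. For $k>b$,
$$g(I,k)\le R_{kb}-R_{ky}=m_k(y;b,b+1)\le4\lambda_k.$$
Hence $g(I,k)\le4\lambda_k$ for all $k\notin I$. $\square$

### A.3 Proof of Proposition A.2

For each $i\le n-2$, start from $b=i+2$ and repeat the following.

1. If $b>p_i$, list $(b;i,i+1)$ with column $i$ and $\nu=\theta_i/4$, and stop.
2. If some interval $[i+1,j]$ with $i+2\le j\le b$ has its witness $k\le i$, list $(b;i,i+1)$ with column $k$ and $\nu=\theta_i/4$, and stop.
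3. Otherwise, let $j$ be the smallest maximizer of $p_j$ over $[i+2,b]$, and put $b'=p_j$. List $(i;b,b')$ and $(i+1;b,b')$ with column $\max\{k([i+1,j]),b'\}$ and $\nu=\max(\theta_i,\theta_j)/4$. Replace $b$ by $b'$. We call this a *jump through $j$*.

The witness of $[i+1,n]$ is at most $i$, so jumps occur only when $b<n$. A jump gives $b'\ge p_b>b$, so the loop ends. We also run the mirror-image construction, using the $p_i'$.

**(a)** In any linear order, the items $i$ and $i+1$ cut the other items into three regions. The two exclusions of a jump put $b$ and $b'$ in the same region. The last exclusion of the loop says that this region is not the middle one. So $i+2$ is not between $i$ and $i+1$.

The mirror construction shows that $i$ is not between $i+1$ and $i+2$. Thus $i+1$ is between $i$ and $i+2$ for every $i$, which proves (a).

**(b)** Charge the stopping exclusion and the last jump of loop $i$ to link $i$. Charge any other jump through $j$ to link $j$.

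Suppose loop $i$ makes a jump through $j$ that is not its last. It does not stop at $b'=p_j$, so $p_j\le p_i$. In a loop $i'\le i-2$, whenever $j$ is eligible in step 3, the smaller index $i$ is eligible too. So that loop never selects $j$.

Hence at most two loops charge a jump to link $j$ in this way. Each does so once, since $b$ increases strictly. Every link is therefore charged at most $1+2+4=7$ exclusions per direction. An exclusion charged to link $j$ has $\nu\ge\theta_j/4$. This gives (b) and the bound $14n$.

**(c)** The stopping exclusions have the claimed margin by (2) and (1). In a jump, the witness $k=k([i+1,j])$ satisfies $k>j$, because step 2 did not apply. By (1),
$$R_{kj}-R_{k,i+1}\ge\max(\theta_i,\theta_j).$$
Let $k'=\max(k,p_j)$. If $k'>k$, then (2) gives $R_{k'j}\ge R_{j,j+1}-\frac34\theta_j\ge R_{kj}-\frac34\theta_j$, while $R_{k',i+1}\le R_{k,i+1}$. So in all cases $R_{k'j}-R_{k',i+1}\ge\nu$. Since $i+1<j\le b<b'\le k'$, monotonicity of column $k'$ gives both margins. $\square$

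## B Proof of Theorem 4.2 (Lower Bound)

Label the items so that $M=R$. An *alternative* is a matrix that has an ordering other than the identity and its reverse.

**Proposition B.1 (Packing).** *There is a countable family of alternatives $R^G$, with scales $\eta_G>0$, such that*
$$\sum_G\frac1{\eta_G^2}\ge\frac H{8192},\qquad\text{and}\qquad\sum_G\frac{(R^G_{kj}-R_{kj})^2}{\eta_G^2}\le34\quad\text{for all }k\ne j.$$

### B.1 Proof of Theorem 4.2

Let $N_{kj}$ be the number of queries of $\{k,j\}$. We use the change-of-measure inequality [Kaufmann et al., 2016, Lemma 1]. If a $\delta$-correct algorithm must give different answers on $R$ and $R'$, then
$$\sum_{k<j}\mathbb E_R[N_{kj}]\,\frac{(R'_{kj}-R_{kj})^2}{2\sigma^2}\ge\ln\frac1{2.4\,\delta}.\tag{5}$$
We may assume $\mathbb E_R[\tau]<\infty$. Let $\pi$ be the other ordering of $R^G$. The matrix $R^G_{kj}-\varepsilon|\pi_k-\pi_j|$ is identifiable with ordering $\pi$. Letting $\varepsilon\to0$ shows that (5) holds for $R'=R^G$. Dividing by $\eta_G^2$ and summing over $G$ gives
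$$\frac{34}{2\sigma^2}\,\mathbb E_R[\tau]\ge\frac H{8192}\ln\frac1{2.4\,\delta}.$$
For $\delta\le1/4$, the last logarithm is at least $\frac13\ln(1/\delta)$. $\square$

### B.2 Two kinds of alternatives

Call a proper interval $I=[a,b]$ an *$\eta$-module* if $g_1(I)\le\eta$. Write $\mu(I)=R_{ab}$, the smallest entry inside $I$. For $k\notin I$ we have $\min_{j\in I}R_{kj}\le\mu(I)$. So an $\eta$-module satisfies
$$R_{kj}\le\mu(I)+\eta\qquad(j\in I,\ k\notin I).\tag{6}$$

**Lemma B.2 (Substitution).** *Reorder the items of an interval $I$ among themselves. Replace the block $I\times I$ by a matrix that is Robinson in the new order and has entries at least $\mu(I)$. For $j\in I$ and $k\notin I$, replace $R_{kj}$ and $R_{jk}$ by $\min\{R_{k,\phi(j)},\mu(I)\}$, where $\phi:I\to I$ is nondecreasing from the new order to the old one. The result is Robinson in the new order.*

*Proof.* In a row $k\notin I$, the new entries on $I$ are monotone in the required direction and lie between the old minimum and maximum on $I$. In a row $j\in I$, the entries outside $I$ inherit their monotonicity from row $\phi(j)$. They are at most $\mu(I)$, hence at most the entries inside $I$. $\square$

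We use two kinds of *gadgets* of scale $\eta$. None of their intervals contains item $1$.

A **block gadget** is a $2\eta$-module $K$. Its alternative is given by Lemma B.2, with $K$ reversed, the entries inside $K$ kept, and $\phi$ constant.

A **ring gadget** is a chain $J_0\subset J_1\subset J_2\subset J_3$ of $\eta$-modules with distinct left ends, such that
$$\mu(J_0)\ge\mu(J_1)+\eta,\qquad\mu(J_2)\ge\mu(J_3)+\eta,\tag{7}$$
together with a *center* $o\in J_0$. Its alternative is built in two steps.

1. Within the submatrix on $J_2$, reverse $J_1$ using Lemma B.2 with $\phi\equiv o$.
2. Substitute the resulting block, in reverse order, for $J_2$. The items of $J_1$ are now back in their original order. Take $\phi$ to be the identity on $J_1$, equal to $\min J_1$ on the items now before $J_1$, and equal to $\max J_1$ on those now after it.

For both kinds, item $1$ stays first and another item moves, so we obtain an alternative. Only the following entries change.

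| Type | Entry $(k,j)$ | Bound on the change |
|---|---|---|
| 1 | $k\notin K$, $j\in K$ | $g(K,k)$ |
| 1 | $k\notin J_2$, $j\in J_2\setminus J_1$ | $g(J_2,k)$ |
| 2 | $k\in J_2\setminus J_1$, $j\in J_1$ | $\lvert R_{kj}-R_{ko}\rvert+(R_{kj}-\mu(J_1))_+$ |
| 3 | $k\notin J_2$, $j\in J_1$ | $(R_{kj}-\mu(J_2))_+$ |

### B.3 Proof of Proposition B.1

For $2\le a\le n-1$, let $\gamma_a=\min_{b>a}g_1([a,b])$. After reversing the order if necessary, $\sum_a\gamma_a^{-2}\ge H/2$. For $t\ge0$, put $\eta_t=4^t\min_i\Delta_i$ and $m_t=\#\{a:\gamma_a\le\eta_t\}$. Each $a$ is counted at some scale $\eta_t\le4\gamma_a$, so
$$\sum_tm_t\eta_t^{-2}\ge H/32.\tag{8}$$

**Step 1: a forest at each scale.** Fix $\eta=\eta_t$. For each $a$ with $\gamma_a\le\eta$, take the shortest $\eta$-module $[a,b(a)]$. If two $\eta$-modules share at least two items, their intersection is an $\eta$-module. So $a<a'<b(a)$ implies $b(a')\le b(a)$.

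Viewed as sets of links, these $m_t$ intervals are therefore nested or disjoint. They form a forest under inclusion. A link is *private* to the smallest node containing it.

**Step 2: choosing the gadgets.** We treat the scales in increasing order. Suppose $Q$ gadgets have been chosen at finer scales. *Mark* the at most $8Q$ endpoints of their intervals. Call a node *dirty* if one of its private links contains a marked item. There are at most $16Q$ dirty nodes. Let $f$ be the number of leaves. There are two options.

*First option.* Take every leaf that is not dirty as a block gadget. This gives at least $f-16Q$ gadgets.

*Second option.* Delete the leaves, the nodes with at least two children, and the dirty nodes. This removes $z\le2f+16Q$ nodes. The remaining nodes form at most $z$ vertical paths, since each path has its own deleted node just below it. Cut these paths into groups of five consecutive nodes. There are at least $m_t/5-z$ complete groups.

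A group and the node below it form a chain $K_0\subset\dots\subset K_5$. If $(J_0,J_1,J_2,J_3)=(K_0,K_2,K_3,K_5)$ satisfies (7), take it as a ring gadget.

Otherwise $\mu(K_i)<\mu(K_{i+2})+\eta$ for $i=0$ or $i=3$. Let $a=\min K_{i+2}$ and $a'=\min K_i\ge a+2$. For $k\in K_{i+2}$ with $k\ge a'$, (6) gives
$$R_{a'-1,k}\le R_{a'-1,a'}\le\mu(K_i)+\eta\le\mu(K_{i+2})+2\eta\le R_{ak}+2\eta.$$
Columns outside $K_{i+2}$ vary by at most $\eta$ on $[a,a'-1]$. So $[a,a'-1]$ is a $2\eta$-module, and we take it as a block gadget.

We use the option that gives more gadgets. Their number $q_t$ satisfies $q_t\ge m_t/15-16Q$, because $\max(f,m_t/5-2f)\ge m_t/15$. Hence $Q_t:=q_0+\dots+q_t\ge m_t/240$. By (8),
$$\sum_tq_t\eta_t^{-2}=\frac{15}{16}\sum_tQ_t\eta_t^{-2}\ge\frac H{8192}.$$
This is the first claim of the proposition.

The *zone* of a gadget is the set of items in the private links of its leaf or its group. It contains $K$ or $J_3\setminus J_0$, and it contains no item marked at a finer scale. At a given scale, each item lies in at most two zones.

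**Step 3: different scales do not cross.** We claim the following.

$(\ast)$ *Let $G$ be a gadget and let $F$ be an interval of a strictly finer gadget. If $G$ is a block gadget and $F$ meets $K$, then $F\supset K$. If $G$ is a ring gadget and $F$ meets $J_3$, then $F\supset J_3$ or $F\subset J_0$.*

The block case holds because the ends of $F$ are outside $K$. In the ring case, write $J_i=[a_i,b_i]$ and $F=[x,y]$. The zone contains $[a_3,a_0]$, and also $[b_0,b_3]$ if $b_0<b_3$. The ends of $F$ avoid the zone. So if $(\ast)$ fails, either $a_0<x\le b_0$ and $y>b_3$, or the mirror image of this holds.

Consider the first case, the second being symmetric. Since $F$ is an $\eta/2$-module and $J_3$ is an $\eta$-module,
$$\mu(J_0)=R_{a_0b_0}\le R_{a_0y}+\tfrac12\eta\le R_{a_3y}+\tfrac32\eta\le\mu(J_3)+\tfrac32\eta.$$
But (7) gives $\mu(J_0)\ge\mu(J_3)+2\eta$. This proves $(\ast)$.

**Step 4: choosing the centers.** Say that a strictly finer ring gadget $G'$ *encloses* a ring gadget $G$ if $J_1'\subset J_0$ and $J_3\subset J_2'$. The first link of $J_3$ is then private to the group of $G'$. So at most one gadget per scale encloses $G$.

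Suppose $G'$ and $G''$ both enclose $G$, with $G'$ the finer. Then $J_1'$ meets $J_3''$ and does not contain it, so $(\ast)$ gives $J_1'\subset J_0''\subset J_1''$. The intervals $J_1'$ of the enclosing gadgets are therefore nested. Choose the center of $G$ in the smallest of them, or anywhere in $J_0$ if there are none.

**Step 5: the load on one entry.** Fix an ordered pair $(k,j)$. We bound the terms of the table separately.

*Type 1.* Here $j$ lies in the zone, so there are at most two such gadgets per scale. Let $\eta'$ be the finest scale that occurs. Let $F$ be the interval $K'$ or $J_2'$ of a gadget of that scale, so that $j\in F$ and $k\notin F$.

For any coarser gadget of type 1, $(\ast)$ shows that $F$ contains $K$ or $J_3$, since $j\notin J_0$ in the ring case. So all these changes are at most $2\eta'$. Their contribution to the sum is at most $2\cdot4\sum_{t\ge0}16^{-t}=128/15$.

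*The term $|R_{kj}-R_{ko}|$ of type 2.* Here $k$ lies in the zone, so again there are at most two gadgets per scale. Let $G'$ be one of the finest, of scale $\eta'$, and let $G$ be a coarser one.

The interval $J_2'$ contains $k\in J_3\setminus J_0$. The interval $J_1'$ contains $j$ but not $k$. By $(\ast)$, $G'$ encloses $G$. So the center of $G$ lies in $J_1'$, and $|R_{kj}-R_{ko}|\le\eta'$. The squares of these terms, divided by $\eta_G^2$, sum to at most $32/15$.

*The positive parts.* Suppose a ring gadget $G$ has $F\in\{J_1,J_2\}$ with
$$j\in F,\qquad k\notin F,\qquad R_{kj}>\mu(F).$$
By (6), the excess $R_{kj}-\mu(F)$ is at most $\eta$. Let $F'$ be such an interval for another ring gadget. By (6) and (7):

- $F'\subset J_0$ would give $\mu(F')\ge\mu(F)+\eta\ge R_{kj}$;
- $F'\supset J_3$ would give $k\notin J_3$, hence $R_{kj}\le\mu(J_3)+\eta\le\mu(F)$.

Both are impossible. By $(\ast)$, all such gadgets therefore have the same scale, and by Step 1 their intervals $F$ share no link. Each contains one of the two links at $j$, so there are at most two of them. Their normalized squares sum to at most $2$.

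Using $(x+y)^2\le2x^2+2y^2$ for type 2, the total is at most $128/15+64/15+4<17$. Each entry corresponds to two ordered pairs, which gives the bound $34$. $\square$

## C Proof of Theorem 4.5

The parity equations are in the spirit of McConnell [2004], and Quicksort on tournaments is from Ailon et al. [2008]. Listing the detected exclusions takes $O(n^4)$ operations, and the equations are solved by graph search.

We work on the event that the scan is accurate, which fails with probability at most $\delta/2$. A true ordering then solves the equations, so step 2 finds a tournament.

**Lemma C.1.** *If $y$ is between $x$ and $z$ in $\hat\pi$, then $m_k(y;x,z)\le12\lambda_k$ for every $k\ne y$.*

*Proof.* Write $f=M_{k\cdot}$. If $a\to b\to c$ in the tournament, then $(b;a,c)$ is undetected. So $f(b)\ge\min\{f(a),f(c)\}-4\lambda_k$, which is also true when $b=k$.

Let $x,y,z$ appear in this order in $\hat\pi$, and put $m=\min\{f(x),f(z)\}$. Let $p$ be the first pivot chosen among the items from $x$ to $z$ in $\hat\pi$. Either $p\in\{x,z\}$ or $x\to p\to z$. Hence $f(p)\ge m-4\lambda_k$.

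If $y\ne p$, assume by symmetry that $y$ precedes $p$. Let $q$ be the first pivot among the items from $x$ to $y$. Either $q=x$ or $x\to q\to p$, so $f(q)\ge m-8\lambda_k$. Finally, either $y=q$ or $q\to y\to p$, so $f(y)\ge m-12\lambda_k$. $\square$

**Lemma C.2.** *Outside a further event of probability $\delta/4$, for all $i\ne j$,*
$$\sum_{k:\ i\text{ is between }k\text{ and }j\text{ in }\hat\pi}(M_{kj}-M_{ki})_+^2\ \le\ U^2:=C\,\frac{n^2}T\Big(\sigma^2h^2u^2+W^2hu\,\mathbf 1\{T<hn^2\}\Big).$$

*Proof.* Label the items by a true ordering, reversed if needed so that $i<j$. Put $d_k=M_{kj}-M_{ki}$, and call $k$ *bad* if it appears in the sum. We have $d_k\le0$ for $k<i$. It remains to treat the segments $[i+1,j-1]$ and $[j+1,n]$.

Let $k$ be bad, and let $b\ge k$ be in the same segment. In the first segment, $M_{bk}-M_{bi}\ge M_{kj}-M_{ki}=d_k$. In the second, $M_{bk}-M_{bi}\ge d_b$. In both cases, Lemma C.1 gives
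$$\min(d_k,d_b)\le m_b(i;k,j)\le12\lambda_b.\tag{9}$$

Consider the sets formed by the $s$ rightmost elements of $\{b\text{ in a segment}:d_b\ge t\}$. Over all $i,j,s,t$ and both segments, there are at most $n^4$ such sets. They depend neither on $\rho$ nor on the data. Except with probability $n^4e^{-u}=\delta/4$, each contains an item $b$ with $\rho_b\le2un/s$.

Now let $t$ be the $s$-th largest value of $d_k$ among the bad items of a segment. Let $k$ be the leftmost bad item of that segment with $d_k\ge t$. All $s$ elements of the corresponding set are at least $k$. So (9) gives $t\le12\lambda_b$ for some $b$ with $\rho_b\le2un/s$.

By (3) with $N=T/n$, we get $t_+^2\le C\sigma^2hu^2n^2/(sT)$, unless $T<hn^2$ and $s<2hun^2/T$. In that case we use $t\le W$. Summing over $s$ proves the lemma. $\square$

**Conclusion.** Relabel the items by $\hat\pi$. Let $X$ equal $M$ above the diagonal, and equal the largest off-diagonal entry of $M$ everywhere else. For $i<j$, Lemma C.2 gives
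$$\|(X_{i\cdot}-X_{j\cdot})_+\|_2\le U,\qquad\|(X_{\cdot j}-X_{\cdot i})_+\|_2\le U.$$

As in monotonicity testing [Ergün et al., 2000], place the row indices in a balanced binary search tree. Going down from the root, define $Y_{i\cdot}$ by clipping $X_{i\cdot}$ coordinatewise between the rows of $Y$ at the nearest smaller and nearest larger ancestors of $i$, when these exist. Then $Y$ has nondecreasing columns.

By induction, $Y_{ik}$ is at most the maximum of $X_{ak}$ over $a=i$ and the ancestors $a<i$. It is at least the minimum over $a=i$ and the ancestors $a>i$. Each node has at most $\log_2n$ ancestors, so
$$\|X-Y\|_F\le D:=U\sqrt{n\log_2n}.$$

Let $P$ be the Euclidean projection onto matrices with nonincreasing rows. The same construction on column indices shows that $\|X-PX\|_F\le D$. The map $P$ is $1$-Lipschitz and acts on each row by isotonic regression. By its max-min formula [Robertson et al., 1988], isotonic regression preserves the coordinatewise order of its inputs.

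So $PY$ has nondecreasing columns and nonincreasing rows, and its upper triangle defines a Robinson matrix. Finally,
$$\|X-PY\|_F\le\|X-PX\|_F+\|X-Y\|_F\le2D.$$
Hence $\mathcal L(\hat\pi)\le4U^2\log_2(n)/n$, which proves the theorem. $\square$

## D Proofs of Proposition 4.4 and Theorem 4.6

**Twin matrices.** Let $q=\lfloor n/3\rfloor$. Place the *single* items $k=1,\dots,n-2q$ at locations $x_k=k$. Place a pair of *twins* at each of the next $q$ integers. For each pair $t$, choose one twin as its *leader*, and choose a set $S_t\subset[1,q]$.

Given $\Lambda\ge2\beta>0$, set $M_{vw}=-\Lambda|x_v-x_w|$, and add $\beta$ to the entries between $S_t$ and the leader of pair $t$. This matrix is Robinson when the items are sorted by location, with each leader before its twin. We read an order as guessing that the leader is the twin closer to item $1$.

### D.1 Proof of Proposition 4.4

Take $\Lambda=2\sigma$ and $|S_t|=s$. An interval formed by two twins has $s$ columns with gap $\beta$. Every other proper interval has gap at least $\sigma$ in all outside columns. An interval of $\mathcal I_i$ has at least $\min(i,n-i)$ outside columns. The bounds on $H$ and $B(1/8)$ follow.

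Draw the leaders and the sets independently and uniformly, and let $T_0=\max_M\mathbb E_M[\tau]$. For some $t$, the expected number of queries between pair $t$ and the singles is at most $T_0/q$. Interrupt the algorithm before this number exceeds $8T_0/q$. By Markov's inequality, it still finds the leader of pair $t$ with probability at least $3/4$.

Let $P_1,P_2$ be the laws of the interrupted run given each choice of this leader. Let $P_0$ be its law when $S_t=\emptyset$. We have $\mathrm{TV}(P_1,P_2)\ge1/2$, so Pinsker's inequality gives $\mathrm{KL}(P_0,P_a)\ge1/8$ for some $a\in\{1,2\}$. Each single belongs to $S_t$ with probability at most $s/q$. By convexity and the chain rule,
$$\mathrm{KL}(P_0,P_a)\le\frac sq\cdot\frac{8T_0}q\cdot\frac{\beta^2}{2\sigma^2}.$$
Hence $T_0\ge q^2\sigma^2/(32s\beta^2)$. $\square$

### D.2 Proof of Theorem 4.6

If two entries violate a Robinson inequality by $\varepsilon$, every Robinson fit has total squared error at least $\varepsilon^2/2$ on them.

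**(a)** Draw $z$ uniformly from $\{0,1\}^n$ and set $M_{ij}=\varepsilon\mathbf 1\{z_i=z_j\}$. Let $P$ be the joint law of $z$ and the run. Let $Q$ be the same law when every query has mean $\varepsilon/2$ instead. Then $\mathrm{KL}(P,Q)\le T\varepsilon^2/(8\sigma^2)$.

Under $Q$, the output $\hat\pi$ is independent of $z$. By Hoeffding's inequality, the following both hold except with probability $e^{-c_0n}$, for an absolute $c_0>0$.

- The first $\lfloor n/2\rfloor$ positions contain at least $n/8$ items of each label.
- Among the next $\lfloor n/4\rfloor$ disjoint pairs of consecutive positions, at least $n/16$ carry two different labels.

Each such pair violates a Robinson inequality by $\varepsilon$ with every item of the first half that has the label of the pair's second member. These violations use disjoint entries, so $\mathcal L\ge\varepsilon^2/256$.

Let $E=\{\mathcal L<\varepsilon^2/256\}$ and $\varepsilon^2=\min(W_0^2,c_0\sigma^2n/T)$. By data processing, $P(E)\ln(1/Q(E))\le\mathrm{KL}(P,Q)+\ln2$. So $P(E)\le1/2$ for large $n$, and some $z$ attains the claim.

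**(b)** Suppose each pair is observed $m$ times. Take twin matrices with $\beta=\sigma/\sqrt m$ and $\Lambda=(n+1)\beta$. Choose the leaders uniformly, and put each $k\le q$ in $S_t$ with probability $p=1/(4\sqrt q)$, all independently.

Given the leader of pair $t$, the $\chi^2$-divergence of the data from the case $S_t=\emptyset$ is
$$\big(1+p^2(e-1)\big)^q-1\le0.114.$$
The laws under the two leaders are therefore within total variation $0.34$, and any guess of the leader is wrong with probability at least $0.33$. For large $q$, we have $|S_t|\ge\sqrt q/8$ with probability at least $0.92$.

The expected number of pairs with a wrong guess and $|S_t|\ge\sqrt q/8$ is thus at least $q/4$. With probability at least $1/7$, there are at least $q/8$ such pairs. On this event there are two cases.

- The locations are monotone along $\hat\pi$. Then these pairs give at least $q^{3/2}/64$ violations of size $\beta$, on disjoint entries.
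- The locations are not monotone. Then some $y$ lies between $v$ and $w$ in $\hat\pi$, with $x_y$ strictly above both or strictly below both of $x_v,x_w$. Let $v$ be the one farther from $y$ in location. Then $M_{vw}-M_{vy}\ge\Lambda-\beta=n\beta$, which is a violation.

In both cases, $\mathcal L(\hat\pi)\ge c\beta^2/\sqrt n$. Since $T=mn(n-1)/2$, this is at least $c'\sigma^2n^{3/2}/T$. Some matrix in the support of the prior therefore attains the claim. $\square$
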